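# Instance-Optimal Graph Partitioning via Patterns of Bounded Size

Claude

*Autonomous unpublished manuscript*

We study random graphs with a bounded number of planted classes, where the class sizes and the edge probabilities may all have different polynomial orders. We show that one polynomial-time algorithm, which is not told these parameters, matches the power of low-degree polynomials on each such model separately, up to a factor $n^\varepsilon$ in the number of vertices. More precisely, under three non-degeneracy conditions the algorithm exactly recovers a coarsening of the planted partition from $n^{1+\varepsilon}$ vertices, while on $n$ vertices no polynomial of degree $o((\ln n/\ln\ln n)^2)$ can estimate anything finer. The obstruction is described by finitely many inequalities. The result covers dense, sparse and mixed graphs, including the log-density regime, in which small classes are polynomially denser than their surroundings.

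## 1. Introduction and results

### 1.1. Generic algorithms for graph partitioning

McSherry [15] showed that many planted problems can be solved by a single spectral algorithm. Coja-Oghlan [8] extended this to graphs that mix sparse and nearly complete parts, and he made the algorithm *adaptive*: it receives only the graph and the number of classes. Both results give sufficient conditions for recovery. Many models violate these conditions and are still easy, because other heuristics can beat the spectrum by polynomial factors (see Section 2).

It is therefore natural to ask whether the list of useful heuristics ever ends. *Is there one adaptive algorithm that succeeds on every model on which some efficient method succeeds?* We give a positive answer, with low-degree polynomials [13, 17] standing in for efficient methods. The comparison is made model by model, and the polynomials may depend on the parameters.

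### 1.2. A general random graph model

Let $\pi$ be a distribution on $[k]$, and let $\mathbf p$ be a symmetric $k\times k$ matrix with entries in $[0,1]$. In $G_n(\pi,\mathbf p)$ the vertices $1,\dots,n$ receive independent *classes* $\psi(v)\sim\pi$. Each pair $vw$ is then an edge with probability $p_{\psi(v)\psi(w)}$, independently. We fix $k$ and $0<\varepsilon\le\frac12$, and we let $\pi,\mathbf p$ depend on $n$ subject to the following conditions.

**R1.** $n\pi_i\ge n^\varepsilon$ for all $i$.

**R2.** Each $p_{ij}(1-p_{ij})$ is either at least $1/\ln n$ or at most $n^{-\varepsilon}$.

**R3.** If $0<n\pi_jp_{ij}<1$, then $p_{ij}\le\ln n\cdot\min_{a,b}p_{ab}$. The same holds for the matrix $(1-p_{ij})$.

All asymptotic statements are uniform over such models. Condition **R2** excludes densities such as $n^{-1/\ln\ln n}$. There a planted clique is revealed by counting cliques of order $O(\ln\ln n)$, which has low degree but is not known to be possible in polynomial time. Condition **R3** allows fewer than one expected neighbour in a class only at density zero or at the background density.

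Let $\mathcal P$ be a partition of $[k]$. We call its parts *cells*, and the cell of a vertex is the cell containing its class. For a constant $\theta>0$ let
$$D=\lfloor\theta(\ln n/\ln\ln n)^2\rfloor,\qquad\text{or}\quad D=\lfloor n^\theta\rfloor\ \text{ if } p_{ij}(1-p_{ij})\le n^{-\varepsilon}\text{ for all } i,j.$$
We call $\mathcal P$ *opaque* if in $G_n(\pi,\mathbf p)$
$$\mathrm E(f-g)^2\ge(1-n^{-\theta})\,\mathrm E\operatorname{Var}(g\mid\text{cells of all vertices})\tag{1.1}$$
for every function $g$ of $(\psi(1),\psi(2))$ and every polynomial $f$ of degree at most $D$ in the adjacency matrix. The coefficients of $f$ may depend on the cells of all vertices. Thus, once the cells are known, low-degree polynomials gain essentially nothing by looking at the graph.

**Theorem 1.1.** *For all $k,\varepsilon$ there are a number $\theta>0$ and a polynomial-time algorithm* `Refine` *with the following property. Suppose that* **R1**–**R3** *hold, and let $m=\lceil n^{1+\varepsilon}\rceil$. On input $G_m(\pi,\mathbf p)$, w.h.p.* `Refine` *outputs the partition of the vertices into the cells of an opaque partition $\mathcal P$.*

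Hence every two classes are either separated without error, or lie in a common cell of an opaque partition.

The theorem has three limitations. The lower bound concerns polynomials, so for general algorithms it is only evidence. The exponent of the running time depends on $k$ and $\varepsilon$, and we do not estimate it. Finally, because of the factor $n^\varepsilon$, the theorem does not replace the finer guarantees of [8] for bounded degrees and polylogarithmic classes.

### 1.3. A finite criterion

Fix $\mathcal P$. For a cell $C$ and $i\in C$ let $\pi_C=\sum_{j\in C}\pi_j$ and $\rho_i=\pi_i/\pi_C$. For any class $j$ let $p_{jC}=\sum_{i\in C}\rho_ip_{ij}$.

Consider two cells $C,C'$, possibly equal. If their average density $\sum_{i\in C}\rho_ip_{iC'}$ exceeds $\frac12$, we complement the graph and $\mathbf p$ between them. Let $\hat q$ be the largest of the numbers $p_{iC'}$ $(i\in C)$ and $p_{jC}$ $(j\in C')$. If $\hat q\le n^{-\varepsilon/2}$, the pair is *sparse* and its *background density* is $q=\hat q$. Otherwise it is *dense* and $q=1$. For $i\in C$ and $j\in C'$ let
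$$\bar p_{ij}=\max\{p_{ij},q\},\qquad d_{ij}=p_{ij}-p_{jC}.$$

A *seeded graph* $H$ is a finite simple graph with two kinds of nodes. *Seeds* carry a class, and *free nodes* carry a cell. No edge joins two seeds, and every edge $e$ has background density $q_e>0$. Splitting a seed changes none of the quantities below, so we may assume that seeds have degree one. A *labelling* $\phi$ gives each free node a class from its cell and each seed its own class.

At *scale* $\nu$, a free node $x$ with cell $C$ has size $N_x=N_C=\nu\pi_C$. For a set $U$ of free nodes let $E(U)$ consist of the edges whose free ends all lie in $U$. Define
$$\mu(U)=\prod_{x\in U}N_x\prod_{e\in E(U)}q_e,\qquad \mu_\phi(U)=\prod_{x\in U}\rho_{\phi(x)}N_x\prod_{xy\in E(U)}\bar p_{\phi(x)\phi(y)}.$$
The *surplus* $s_\phi(U)=\mu_\phi(U)/\mu(U)$ does not depend on $\nu$. We write $\mu(H)$, and so on, if $U$ contains all free nodes. We call $H$ *feasible* if $\mu(U)\ge1$ for all $U$, and *$\phi$-feasible* if $\mu_\phi(U)\ge1$ for all $U$.

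A *pattern* is a seeded graph with an acyclic orientation in which every free node is the head of an arc. Its *value* is
$$Z(H)=\sum_\phi\ \prod_{x\text{ free}}\rho_{\phi(x)}\sqrt{N_x}\ \prod_{x\to y}\frac{d_{\phi(x)\phi(y)}}{\sqrt{q_{xy}}}.$$
Given an integer $t$, we call $\mathcal P$ *stable* if the following hold at scale $\nu_0=n^{1+\varepsilon/2}$.

**S1.** Every $\phi$-feasible seeded forest $H$ with at most $t$ edges has $s_\phi(H)\le8$.

**S2.** Every feasible pattern $H$ with at most $t$ arcs has $|Z(H)|\le1$.

**Theorem 1.2.** *Assume* **R1**–**R3**. *Let the constant $t$ be sufficiently large and $\theta>0$ sufficiently small in terms of $k,\varepsilon$.*

1. *On input $G_m(\pi,\mathbf p)$, w.h.p.* `Refine` *outputs the cells of a stable partition.*
2. *For large $n$, every stable partition is opaque.*

This implies Theorem 1.1. The essential point is that $t$ depends neither on the model nor on $n$, whereas $D$ grows with $n$.

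### 1.4. Related work

Abbe and Sandon [1] gave adaptive algorithms for classes of linear size. Low-degree lower bounds for recovery were introduced by Schramm and Wein [17]. Sohn and Wein [19] obtained sharp thresholds for one planted dense subgraph and for fixed block models of bounded degree. Symmetric models with many classes are treated in [6, 7].

For a single small dense subgraph, Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [4] reach the log-density threshold by counting caterpillars. Matching low-degree bounds are due to Dhawan, Mao and Wein [10] for detection, and to Fu and Sohn [11] for recovery. These results are often sharper than ours, but each concerns a particular family of models.

Closest in spirit are the papers of Yu, Zadik and Zhang [20] and of Bangachev and Bresler [3]. They seek short lists of subgraph counts that are optimal among constant-degree tests against $G(n,\frac12)$. They find such lists for planted subgraphs and for several families of block models. We treat recovery, superlogarithmic degree, and many different densities in one graph.

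### 1.5. Techniques and outline

Turning a violation of **S1** or **S2** into an algorithm takes two second moment calculations. The main work is to deduce (1.1) from conditions on graphs of bounded size.

First, a flow argument reduces the surplus of any graph to that of small forests (Section 4). This generalizes the passage from dense graphs to caterpillars in [4].

Second, we bound the values of large patterns (Section 5). These are signed sums whose cancellations must be preserved. We encode all feasible patterns as contractions of finitely many tensors and use the minimal vectors of Kempf and Ness [14]. Such vectors were applied to tensor networks in [2], and the resulting inequality is analogous to one of Bochi [5] for matrix products.

Third, infeasible patterns may have huge values that come from rare events. As in [10, 11], these events have to be discarded. We show that the corresponding monomials can be deleted from the estimator, which leaves the independence of the model intact. We then expand the estimator given the classes, in the spirit of [17, 19] (Section 6).

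Section 3 describes the algorithm, and Section 7 contains three deferred proofs.

### 1.6. Notation and preliminaries

We assume throughout that $n$ is large, and we put $\nu_1=n^{1+\varepsilon/4}$. In each cell we fix a *heaviest* class, which has $\rho_i\ge1/k$. The definitions give
$$|d_{ij}|\le\bar p_{ij},\qquad \rho_i\bar p_{ij}\le q,\qquad\rho_j\bar p_{ij}\le q.\tag{1.2}$$
Hence $\bar p_{ij}\le nq$ always, and $\bar p_{ij}\le kq$ if $i$ or $j$ is heaviest.

To *pin* a set $U$ of free nodes according to $\phi$, turn these nodes into seeds and delete $E(U)$. Call the result $H/U$. Pinning takes patterns to patterns. The function $\mu$ of $H/U$ is $U'\mapsto\mu(U\cup U')/\mu(U)$, and likewise for $\mu_\phi$. Therefore $H/U$ is feasible if $U$ minimizes $\mu$, and $\phi$-feasible if $U$ minimizes $\mu_\phi$. By (1.2),
$$|Z(H)|\le k^{\#U}\max_\phi\frac{\mu_\phi(U)}{\sqrt{\mu(U)}}\,|Z(H/U)|.\tag{1.3}$$

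We call $H$ *rigid* if $\mu(H)\le\mu(U)$ for all $U$. If $U$ minimizes $\mu$, the seeded graph with free nodes $U$ and edges $E(U)$ is rigid. Feasibility does not depend on the classes of the seeds within their cells, and it is inherited by subgraphs. These notions adapt the safe and rigid extensions of Shelah and Spencer [18].

## 2. Applications and examples

### 2.1. Degrees, eigenvectors and trees

An arc from a seed to a free node measures a degree. Two arcs from seeds into one free node measure a codegree. A long directed path between two seeds corresponds to the power method (see Section 7.3).

Other patterns matter as well. Take two classes of weight $n^{-0.9}$ with coordinates $x=\pm1$ and $y=z=0$. Divide the remaining weight equally among three classes with $x=0$, $y\in\{-1,0,1\}$ and $z=3y^2-2$. Let
$$p_{ij}=\tfrac12+n^{-0.51}(y_i+y_j)+n^{-0.4}(x_iz_j+x_jz_i).$$
The non-constant part of the expected adjacency matrix has norm $O(n^{0.49})$, which is below the noise. But consider a seed from a small class with an arc to a free node, which has arcs to two free leaves. At scale $n$ this pattern has value of order $n^{0.08}$ for the partition with one cell. So that partition is unstable.

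### 2.2. The log-density regime

Let $k=2$, $\pi_1=n^{a-1}$, $p_{11}=n^{-\alpha}$ and $p_{12}=p_{22}=n^{-\beta}$. Assume $0<\alpha<\beta$, $a<1$ and $0\le a-\alpha<1-\beta$, and let $\varepsilon$ be small. For the partition with one cell, $q\sim n^{-\beta}$.

Put $r=a/\alpha$. Take a path of $\ell$ free nodes and attach $\lfloor jr\rfloor-\lfloor(j-1)r\rfloor-1$ seeds to the $j$th node. Give all nodes class 1. Then $\#E(U)\le r\,\#U$ for all $U$, so this forest is $\phi$-feasible. Its surplus is $n^{\ell(a\beta/\alpha-1)-O(1)}$. Thus **S1** fails for large $t$ if $\alpha<a\beta$, which is the threshold of [4, 11]. Theorem 1.2 also applies when several such structures, of different densities, interact with signed structures like the one in Section 2.1.

## 3. The algorithm `Refine`

The algorithm maintains a partition of the $m$ vertices. Let $R=\lceil\ln^2m\rceil$, and for each part $W$ let $M_W=\lfloor\#W/(2tR)\rfloor$. Using the order of the vertices, form $R$ disjoint *blocks*, each containing $2tM_W$ vertices of every part $W$. A *probe* receives a block and a tuple of at most $2t$ distinct vertices from prescribed parts, and it accepts or rejects. There are two kinds. In both, each node $x$ is assigned to a part $W$, we write $M_x=M_W$, and the pools are disjoint subsets of the block.

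**Forest probes.** These are specified by a seeded forest with at most $t$ edges and no isolated nodes, a mark 'present' or 'absent' on each edge, and an integer threshold of at most $m^{2t}$. The tuple supplies the seeds. Each free node $x$ gets a pool of $M_x$ vertices from its part. Count the ways of choosing one vertex per pool so that all marks are respected. Accept if the count reaches the threshold.

**Pattern probes.** These are specified by a pattern with at most $t$ arcs. A *unit* for a node $x$ consists of a main vertex and one dummy vertex for each arc leaving $x$, all from the part of $x$. The tuple supplies one unit per seed, and each free node $x$ gets a pool of $M_x$ disjoint units. Given one unit per node, put
$$\xi_e=A_{uw}-A_{\tilde uw}.$$
Here $A$ is the adjacency matrix, $u,w$ are the main vertices of the tail and head of $e$, and $\tilde u$ is the dummy for $e$. Accept if the sum of $\prod_e\xi_e$ over all choices is positive.

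**Algorithm 3.1.** `Refine`$(G)$

1. Start with the partition that has one part. Let $\delta=1/(20kt)$.
2. For each probe and tuple compute the fraction of blocks that accept.
3. Link two vertices $v,v'$ of the same part if replacing $v$ by $v'$, in a tuple that avoids $v'$, never changes such a fraction by more than $2\delta$.
4. Replace the parts by the connected components of the links. If nothing has changed, or if there are more than $k$ parts, output the partition. Otherwise go to step 2.

The running time is polynomial. To analyse a round, fix $\mathcal P$, condition on the cells of all vertices, and run steps 2–3 on the corresponding vertex partition. The classes are then independent, with distribution $\rho$ on each cell. By **R1**, w.h.p.
$$M_C/N_C=n^{\varepsilon/2-o(1)}\quad\text{at scale }\nu_0,\tag{3.1}$$
and we assume this. On a block disjoint from the tuple, the acceptance probability $\Phi$ of a probe depends only on the classes of the tuple. Call the probe *decisive* if two of its values $\Phi$ differ by at least $\frac12$.

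**Proposition 3.2.** *If* **S1** *fails, some forest probe is decisive.*

**Proposition 3.3.** *If* **S1** *holds and* **S2** *fails, some pattern probe is decisive.*

**Proof of Theorem 1.2(1).** No probe inspects an edge between two vertices of the tuple. Hence, given the classes of the tuple, the blocks disjoint from it yield independent outcomes, and there are at least $R-2t$ of them. By Hoeffding's inequality, w.h.p. every fraction in step 2 is within $\delta$ of its $\Phi$. This holds for all $\mathcal P$ simultaneously, and w.h.p. every class has more than $2t+1$ vertices.

Vertices of the same class are then linked. So each partition that occurs consists of the cells of some $\mathcal P$. If two vertices are linked, exchanging their classes in one coordinate changes any $\Phi$ by at most $4\delta$. In the last round no cell is split, so any two values of $\Phi$ differ by at most $2t\cdot k\cdot4\delta<\frac12$. By Propositions 3.2 and 3.3, the final partition is stable. □

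## 4. Counting forests

### 4.1. Proof of Proposition 3.2

Let $H,\phi$ violate **S1**. Delete every edge $xy$ with $p_{\phi(x)\phi(y)}\le q_{xy}$, and then all isolated nodes. This preserves $\phi$-feasibility and does not decrease the surplus. On the remaining edges $\bar p=p$. Let $X$ be the count of the corresponding forest probe, where edges in complemented pairs of cells are marked 'absent'. Put $\lambda=\prod_xM_x/N_x$.

Suppose that the seeds have the classes prescribed by $H$. Let $X'\le X$ count the choices whose classes agree with $\phi$, so that $\mathrm EX'=\lambda\mu_\phi(H)$. Sorting pairs of choices by the set $U$ on which they coincide gives
$$\frac{\operatorname{Var}X'}{(\mathrm EX')^2}\le\sum_{U\ne\emptyset}\frac1{\mu_\phi(U)}\prod_{x\in U}\frac{N_x}{M_x}=o(1).$$

Now draw the classes of the seeds from $\rho$ instead. Averaging over one leaf at a time, each edge contributes at most $q_e$. Hence $\mathrm EX\le\lambda\mu(H)<\lambda\mu_\phi(H)/8$, and this also holds for some fixed classes. With threshold $\lceil\lambda\mu_\phi(H)/2\rceil$, the acceptance probability is $1-o(1)$ in the first case and at most $\frac14$ in the second. □

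### 4.2. From forests to arbitrary graphs

Let $r=\lceil8/\varepsilon\rceil$ and $\gamma=\varepsilon/r$.

**Fact 4.1.** *If* **S1** *holds, then $\bar p_{ij}\le n^{-\gamma}$ in every sparse pair of cells.*

**Proof.** Otherwise take a free node labelled $j$ with $r$ seeds of class $i$. This star is $\phi$-feasible by **R1**, and its surplus is at least $n^{-1+(\varepsilon/2-\gamma)r}>8$. □

Give each edge of a seeded graph the *weight* $\log_n(1/q_e)$ and each free node the *capacity* $\log_nN_x$. An *allocation* divides the weight of each edge into shares for its free ends, so that no capacity is exceeded. By the max-flow min-cut theorem, a seeded graph is feasible if and only if it has an allocation. The same holds for $\phi$-feasibility, with $\bar p$ and $\rho_{\phi(x)}N_x$ in place of $q$ and $N_x$.

We also need a discrete version at scale $\nu_1$. Under **S1**, non-zero weights are at least $\gamma$, and capacities are at most 2. Let $\eta=\varepsilon\gamma/24$. Round all weights up to multiples of $\eta$. Multiply all capacities by $1+\eta/\gamma$ and round them up likewise. This preserves the feasibility inequalities and raises each capacity by at most $\varepsilon/8$. By integrality of flows we obtain the following, for either kind of feasibility.

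> (4.1) A graph that is feasible at scale $\nu_1$ has an allocation for the rounded data whose shares are multiples of $\eta$. Each rounded capacity is at least $\varepsilon/8$ below the corresponding capacity at scale $\nu_0$.

**Lemma 4.2.** *Assume* **S1**, *and let $H$ be a seeded graph with $h$ free nodes. Either let $H$ have at most $t$ edges, let the scale be $\nu_0$ and put $\Sigma=8$; or let $H$ be arbitrary, let the scale be $\nu_1$ and put $\Sigma=n^{\varepsilon h/32}$. Then the following hold for every labelling $\phi$.*

1. *If $H$ is $\phi$-feasible or feasible, then $s_\phi(H)\le\Sigma$.*
2. *If $H$ is rigid, then $\mu_\phi(H)\le\Sigma$.*

**Proof.** Suppose first that $H$ is $\phi$-feasible. Delete the edges in dense pairs, for which $\bar p=q=1$. Take an allocation, using (4.1) in the second setting, in which the fewest edges give positive shares to both ends. These *split* edges form a forest. Indeed, shares could be shifted around a cycle, without changing any node's total, until some edge is no longer split.

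For each unsplit edge keep the end that carries its weight, and replace the other end by a new seed of the same class. The result is a seeded forest with the same surplus. It has an allocation, so it is $\phi$-feasible at scale $\nu_0$. In the first setting, **S1** gives $s_\phi(H)\le8$.

In the second setting the forest has maximum degree at most $\Delta=3/\eta$. Let $L=\lceil64/\varepsilon\rceil$. Root each tree and repeatedly cut off a lowest subtree with at least $L$ free nodes. This deletes at most $h/L$ edges and leaves components with at most $\Delta^2L\le t$ edges. By (1.2), each deletion divides the surplus by at most $n$. Hence $s_\phi(H)\le8^hn^{h/L}\le\Sigma$.

For the remaining claims let $U$ minimize $\mu_\phi$. Then $\mu_\phi(U)\le1$, and $s_\phi(H/U)\le\Sigma$ by the case just proved. If $H$ is feasible, then $s_\phi(U)\le1$, which gives (1). If $H$ is rigid, then $\mu_\phi(H)\le\mu_\phi(H/U)\le\Sigma\,\mu(H/U)\le\Sigma$. □

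## 5. Counting signed patterns

### 5.1. Proof of Proposition 3.3

We work at scale $\nu_0$. Let $H$ violate **S2** with as few free nodes as possible. In its probe, let $X$ be the average of $\prod_e\xi_e$ over all choices, multiplied by $\prod_x\sqrt{N_x}\prod_eq_e^{-1/2}$. Complementation affects $X$ only by a fixed sign.

Give the main vertices of the seeds the classes prescribed by $H$. If their dummies have random classes, then $\mathrm EX=Z(H)$. So we can fix the classes of these dummies such that $|\mathrm EX|>1$. We claim that $\operatorname{Var}X=o(1)$. This suffices, because some seed has an outgoing arc, and exchanging its main vertex with its dummy reverses the sign of $X$.

Two choices that share no unit of a free node are independent. Sorting the other pairs by the set $U$ of free nodes on which they coincide, we get
$$\operatorname{Var}X\le\sum_{U\ne\emptyset}\ \prod_{x\in U}\frac{N_x}{M_x}\cdot\mathrm E\Big[Z_U^2\prod_{e\in E(U)}\frac{\xi_e^2}{q_e}\Big].\tag{5.1}$$
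Here $Z_U$ is the expectation of $\prod_{x\notin U}\sqrt{N_x}\prod_{e\notin E(U)}\xi_e/\sqrt{q_e}$ given the classes in the shared units. By (3.1), it remains to show that each expectation in (5.1) is $O(1)$.

An arc from $U$ or from a seed to a free node outside $U$ contributes $d_{il}-d_{i'l}$, where $i,i'$ are the classes of its main vertex and its dummy. Hence $Z_U$ is a signed sum of $O(1)$ values $Z(H')$, where $H'$ is $H/U$ with some choice of classes for the seeds. Let $U'$ minimize $\mu$ in $H'$. Then $|Z(H'/U')|\le1$ by the minimality of $H$, and $\mu_\phi(U')\le8$ by Lemma 4.2(2). So (1.3) gives
$$Z(H')^2=O\big(\max_\phi s_\phi(U')\big).$$
Moreover, for $e\in E(U)$ the conditional mean of $\xi_e^2$ is at most $\bar p_{il}+\bar p_{i'l}$, in the same notation.

Thus the expectation in (5.1) is bounded by a sum of $O(1)$ products. Each has a factor $\rho$ for every node of $U\cup U'$ and every dummy of a node in $U$. It also has a factor $\bar p/q$ for every arc in $E(U\cup U')$, evaluated at the main vertex or at the dummy of the tail. If an arc uses the dummy of a free node, its factor and the factor $\rho$ of that dummy multiply to at most 1 by (1.2). Omit these arcs and all factors of dummies. What remains is the surplus of a subgraph of $H$, with some classes for the seeds. This subgraph is feasible, so its surplus is at most 8 by Lemma 4.2(1). □

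### 5.2. From small patterns to all patterns

**Proposition 5.1.** *There is a constant $K=K(k,\varepsilon)\ge1$ such that, if $\mathcal P$ is stable, then at scale $\nu_1$ every feasible pattern with $a$ arcs has $|Z|\le K^a$.*

We use a general inequality. Fix finitely many *colours*, each with a finite-dimensional complex vector space. Also fix finitely many *types*, each with a list of coloured inputs and outputs. A *diagram* $\Gamma$ consists of $\#\Gamma\ge1$ copies of types and a colour-preserving bijection from their outputs to their inputs. If $\tau$ assigns a tensor to each type, contraction along this bijection gives a number $Z_\Gamma(\tau)$.

**Lemma 5.2.** *There are $t_0,K_0$, depending only on the colours and types, such that for all $\tau$ and $\Gamma$*
$$|Z_\Gamma(\tau)|^{1/\#\Gamma}\le K_0\max_{\#\Gamma'\le t_0}|Z_{\Gamma'}(\tau)|^{1/\#\Gamma'}.$$

The proof is in Section 7.1.

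**Proof of Proposition 5.1.** *Step 1: encoding.* We represent each node by a strand that runs through its arcs in turn. The colours are the symbols $(C,*)$, used for seeds, and the triples $(C,u,b)$, used for free nodes. Here $u$ is the total share received so far, a multiple of $\eta$ between 0 and the rounded capacity of $C$. The bit $b$ records whether an incoming arc has been met. Each of these colours has the space $\mathbb C^C$. The types and their tensors are as follows.

- The vector $(\rho_j\sqrt{N_C})_{j\in C}$, with output $(C,0,0)$.
- For each $i\in C$ the unit vector $\mathbf e_i$, with output $(C,*)$.
- The all-ones covector, with input $(C,u,1)$ or $(C,*)$.
- The *arc tensors* $\mathbf e_i\otimes\mathbf e_j\mapsto(d_{ij}/\sqrt q)\,\mathbf e_i\otimes\mathbf e_j$, acting on a tail strand and a head strand. There is one type for each choice of input colours and each division of the rounded weight into two shares that respects the capacities. The output colours add these shares to $u$ and set $b=1$ on the head strand. A colour $(C,*)$ takes share zero and is unchanged.

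Only boundedly many systems of colours and types can arise, so we may choose $t_0,K_0$ in terms of $k,\varepsilon$. By (4.1), the value of a feasible pattern with $a\ge1$ arcs equals $Z_\Gamma$ for a diagram with $\#\Gamma\le5a$. Hence it suffices to show that $Z_\Gamma=O(1)$ whenever $\#\Gamma\le t_0$.

*Step 2: decoding.* Such a diagram may contain closed strands. These receive no shares, so we treat them as seeds and sum over their classes, at the cost of a constant factor. An arc between two seeds has weight zero. It therefore lies in a dense pair and contributes a factor of modulus at most 1, and we delete it.

We are left with a directed multigraph $H$ with $a\le t_0$ arcs. It has an allocation for the rounded data, and each free node is the head of an arc. However, it may have loops, parallel arcs and cycles, and it need not have seeds. Define $Z(H)$ by the usual formula. Assume for a contradiction that $|Z(H)|>1$; in particular, $H$ has a free node.

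*Step 3: unrolling.* Number the arcs $1,\dots,a$. Take a *layer* of copies $(x,j)$ of all nodes for each integer $j$. If arc number $r$ is $x\to y$, insert the arcs $(x,j-r)\to(y,j)$. This digraph is simple and acyclic, and every free node has an incoming arc.

A *state* is a labelling of $a$ consecutive layers. Let $\kappa=O(1)$ be the number of states. Define a $\kappa\times\kappa$ matrix $Q$ as follows. An entry is zero unless the second state arises from the first by dropping the oldest layer and appending a new one. In that case it is the product of the factors in $Z$ belonging to the new nodes and to the arcs that enter them.

Only states that label all layers alike contribute to the trace, so $\operatorname{tr}Q=Z(H)$. Hence the spectral radius of $Q$ is at least $1/\kappa$. For every $\ell$, some entry of $Q^\ell$ therefore has modulus at least $\kappa^{-\ell-1}$.

Let $\ell>2a$. This entry fixes the labels of the layers $1-a,\dots,0$ and $\ell-a+1,\dots,\ell$, and sums over the layers in between. Let $H_\ell$ be the pattern formed by the free nodes of these middle layers and all their arcs, with the fixed nodes as seeds. In what follows, constants in exponents do not depend on $\ell$. The entry equals $Z(H_\ell)$ times $O(1)$ boundary factors, each of modulus at most $n$ by (1.2). Passing from scale $\nu_1$ to $\nu_0$ multiplies the value by $n^{\varepsilon/8}$ per free node. Thus, at scale $\nu_0$,
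$$|Z(H_\ell)|\ge\kappa^{-\ell-1}n^{\varepsilon\ell/8-O(1)}.$$

The allocation of $H$ lifts to $H_\ell$, except for the shares of the fixed layers, which total $O(1)$. By (4.1), at scale $\nu_0$ we have $\mu(U)\ge n^{\varepsilon\#U/8-O(1)}$ for all $U$. So a set $U$ minimizing $\mu$ has size bounded independently of $\ell$. By (1.3), some pinning of $U$ gives a feasible pattern with at most $a\ell$ arcs and
$$|Z(H_\ell/U)|\ge\kappa^{-\ell-1}n^{\varepsilon\ell/8-O(1)}.$$
This exceeds 1 if $\ell$ is a sufficiently large constant. For $t\ge t_0\ell$ it contradicts **S2**. □

## 6. The lower bound

### 6.1. Good polynomials

Let $\mathcal P$ be stable. In $G_n(\pi,\mathbf p)$ we condition on the cells of all vertices, assuming that each cell $C$ has at most $2n\pi_C$ vertices. We work at scale $\nu_1$. The variables $A_e$ are the edge indicators after complementation, and all polynomials are taken to be multilinear.

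For a set $T$ of vertex pairs let $V(T)$ be the set of vertices that they cover, and let
$$\mu(T)=\prod_{v\in V(T)\setminus\{1,2\}}N_v\prod_{e\in T}q_e.$$
Call $S$ *good* if $\mu(T)\ge1$ for all $T\subset S$. A good set contains the pair $12$ only if its cells form a dense pair. Apart from that pair, it is a feasible graph with seeds $1,2$. A polynomial is *good* if its degree is at most $D$ and all its monomials are indexed by good sets.

Let $\mathcal T$ be the family of minimal non-good sets with at most $D$ pairs. Let $\mathcal B$ be the event that all pairs of some $T\in\mathcal T$ are present. Put $\theta'=\varepsilon\gamma/50$.

**Lemma 6.1.** *We have $\mathrm P[\mathcal B\mid\psi(1),\psi(2)]\le n^{-\theta'}$, and $\mathrm E[f^2\mathbf 1_{\mathcal B}]\le n^{-\theta'}\mathrm Ef^2$ for every good $f$.*

**Lemma 6.2.** *Every good $f$ satisfies $\operatorname{Var}(\mathrm E[f\mid\psi(1),\psi(2)])\le n^{-\varepsilon/10}\,\mathrm Ef^2$.*

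**Proof of Theorem 1.2(2).** Let $f$ have degree at most $D$, and normalize $f$ and $g$ to have mean 0 and variance 1. Write $f=f_0+f_1$, where $f_0$ collects the good monomials. Then $f_1$ vanishes outside $\mathcal B$. By Lemma 6.1,
$$\tfrac12\mathrm Ef_0^2\le\mathrm E[f_0^2\mathbf 1_{\mathcal B^c}]=\mathrm E[f^2\mathbf 1_{\mathcal B^c}]\le1.$$
So $\|f_0\|_2\le\sqrt2$ and $\|f_1\|_2\le3$. Both lemmas and Cauchy–Schwarz now give
$$|\mathrm Efg|\le|\mathrm Ef_0g|+\|f_1\|_2\|g\mathbf 1_{\mathcal B}\|_2\le\sqrt2\,n^{-\varepsilon/20}+3n^{-\theta'/2}\le n^{-\theta}.$$
Hence, given the cells, $\mathrm E(f-g)^2\ge(1-n^{-2\theta})\operatorname{Var}g$ for all $f,g$ as in (1.1). The conditional variance of $g$ depends only on the cells of 1 and 2. Given these, our assumption on the cell sizes fails with probability $\exp(-\Omega(n^\varepsilon))$. Averaging yields (1.1). □

### 6.2. Proof of Lemma 6.1

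For independent Bernoulli variables $A_e$ with means $P_e$, let $\hat f_S$ be the coefficients of $f$ in the orthonormal basis $\prod_{e\in S}(A_e-P_e)/\sqrt{P_e(1-P_e)}$. Constant variables are omitted. The next lemma is proved in Section 7.2.

**Lemma 6.3.** *Let $\mathcal T$ be any family of sets of size at most $D$ whose elements have $P_e\le\frac12$. Let $\mathcal B$ be the event that some $T\in\mathcal T$ is present. Put*
$$\omega(S)=\sum_Y\prod_{e\in Y}10D^2P_e,$$
*where $Y$ ranges over the distinct sets with $Y\subset T\subset S\cup Y$ for some $T\in\mathcal T$. Then $\mathrm E[f^2\mathbf 1_{\mathcal B}]\le2\sum_S\omega(S)\hat f_S^2$ for all $f$.*

Call $\psi$ *typical* if each class $i$ has at most $3n\pi_i$ vertices, and fix a typical $\psi$. By minimality, the members of our family $\mathcal T$ lie in sparse pairs of cells only. So their elements have $P_e\le n^{-\gamma}$ by Fact 4.1. Subsets of good sets are good, so for good $f$ we have $\hat f_S=0$ unless $S$ is good and $\#S\le D$. We bound $\omega(S)$ for such $S$.

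Let $Y\subset T\subset S\cup Y$ with $T\in\mathcal T$. Then $y=\#Y\ge1$. Let $W$ consist of the $w$ vertices of $Y$ outside $V(S)\cup\{1,2\}$. The pairs of $T$ that meet $W$ all belong to $Y$, and they form a seeded graph with free nodes $W$.

This graph is rigid. Indeed, for $U\subsetneq W$ let $T'$ arise from $T$ by deleting the pairs that meet $W\setminus U$. Then $\mu(W)/\mu(U)\le\mu(T)/\mu(T')<1$ by the minimality of $T$.

Group the sets $Y$ by their *shape*: number the vertices of $W$, record their classes $\phi$, and forget their identities. There are $O(D)^{2y}$ shapes with $y$ pairs. By Fact 4.1 and Lemma 4.2(2), the sum of $\prod_{e\in Y}P_e$ over one shape is at most
$$\min\big\{(3n)^wn^{-\gamma y},\ (3n/\nu_1)^w\mu_\phi(W)\big\}\le\min\big\{n^{2w-\gamma y},\ n^{-\varepsilon w/8}\big\}\le n^{-\varepsilon\gamma y/32}.$$
The last step uses the first bound if $w\le\gamma y/4$ and the second otherwise. Thus $\omega(S)\le n^{-\varepsilon\gamma/40}$ for small $\theta$. By Lemma 6.3,
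$$\mathrm E[f^2\mathbf 1_{\mathcal B}\mid\psi]\le2n^{-\varepsilon\gamma/40}\,\mathrm E[f^2\mid\psi].\tag{6.1}$$

Even given $\psi(1),\psi(2)$, the probability that $\psi$ is atypical is $\exp(-\Omega(n^\varepsilon))$. Taking $f=1$ in (6.1) proves the first assertion.

For the second we use hypercontractivity [16, Chapter 10]. If $F$ is a sum of functions of at most $j$ independent variables each, and all atoms have probability at least $\lambda$, then $\|F\|_4\le(3/\lambda)^j\|F\|_2$. Hölder's inequality then gives $\|F\|_2\le(3/\lambda)^{2j}\|F\|_1$. Apply this to $F=\mathrm E[f^2\mid\psi]$ with $j=4D$ and $\lambda=1/n$. By Cauchy–Schwarz, atypical $\psi$ contribute at most $n^{O(D)}\exp(-\Omega(n^\varepsilon))\,\mathrm Ef^2$. Together with (6.1), this proves the lemma. □

### 6.3. Proof of Lemma 6.2

Let $v^*$ be the heaviest class in the cell of $v$. For $e=vw$ put $\sigma_e=p_{v^*w^*}(1-p_{v^*w^*})$. The following lemma, proved in Section 7.3, is the only place where **R2** and **R3** are used.

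**Lemma 6.4.** *We have $\sigma_e\ge q_e/(2\ln n)$ for all $e$.*

*Resetting the classes.* Let $\psi^U$ arise from $\psi$ by giving each $v\in U$ the class $v^*$. Let $F_S(\psi)$ be the derivative of $f$ with respect to the variables in $S$, evaluated at the edge probabilities under $\psi$. Then $F_\emptyset(\psi)=\mathrm E[f\mid\psi]$, and $F_S=0$ unless $S$ is good and $\#S\le D$. For $v\notin U$, Taylor's formula gives
$$F_S(\psi^U)=\sum_{Y}F_{S\cup Y}(\psi^{U\cup\{v\}})\prod_{vw\in Y}\big(d_{\psi(v)\psi^U(w)}-d_{v^*\psi^U(w)}\big),\tag{6.2}$$
where $Y$ ranges over the sets of pairs at $v$ that are disjoint from $S$.

Put $U_S=V(S)\cup\{1,2\}$. Starting from $S=U=\emptyset$, apply (6.2) repeatedly, always to the smallest vertex of $U_S\setminus U$. Each branch ends with $U=U_S$. At that point the coefficient depends only on the classes in $U_S$, while $F_S(\psi^{U_S})$ depends only on the other classes. Hence
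$$\mathrm E[f\mid\psi(1),\psi(2)]=\sum_Sc_Sf_S,\qquad f_S=\mathrm EF_S(\psi^{U_S}),$$
where $c_S$ is a function of $\psi(1),\psi(2)$ and $c_\emptyset=1$.

Apply Parseval's identity given $\psi$. In the term for $S$, keep only the event that $\psi=\psi^{U_S}$, which has probability at least $k^{-\#U_S}$. By Jensen's inequality,
$$\mathrm Ef^2\ge\sum_Sk^{-\#U_S}f_S^2\prod_{e\in S}\sigma_e.$$
By Cauchy–Schwarz it therefore suffices to prove
$$\sum_{S\text{ good},\ 1\le\#S\le D}\frac{k^{\#U_S}\,\mathrm Ec_S^2}{\prod_{e\in S}\sigma_e}=O(n^{-\varepsilon/8}).\tag{6.3}$$

*Bounding the coefficients.* Let $S$ have $a$ pairs, and let $r=\#U_S-2$. A branch ending in $S$ is determined by saying which end created each pair. So there are at most $2^a$ branches, and expanding the differences in (6.2) gives at most $4^a$ products.

We view each product as a digraph. The vertices $1,2$ are seeds, the other vertices of $U_S$ are free, and each occurrence of a class $v^*$ is a new seed. A free vertex is the head of the arc through which it first entered $U_S$; in particular $r\le a$. Arcs between vertices of $U_S$ follow the order of the resets, so there are no directed cycles. An arc between two seeds either involves a heaviest class or is the dense pair $12$. In both cases $|d|/\sqrt q\le k$. Removing these arcs leaves a pattern $H$.

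Because of the new seeds, $H$ need not be feasible. Let $U$ minimize $\mu$ in $H$, so that $\mu(U)\le1$. By (1.3) and Proposition 5.1,
$$|Z(H)|\le k^rK^a\max_\phi s_\phi(U).$$
Each edge at a new seed contributes a factor of at most $k$ to the surplus. The other edges form a subgraph of $S$, which is feasible. So $s_\phi(U)\le k^an^{\varepsilon r/32}$ by Lemma 4.2(1). Altogether,
$$c_S^2\le O(1)^a\,n^{\varepsilon r/16}\prod_{e\in S}q_e\prod_{v\in U_S\setminus\{1,2\}}N_v^{-1}.$$

*Summation.* We have $\sum_vN_v^{-1}\le2kn^{-\varepsilon/4}$. On given $r+2$ vertices there are at most $(D+2)^{2a}$ sets of $a$ pairs. By Lemma 6.4, the terms of (6.3) with $r\ge1$ sum to at most
$$\sum_{r\ge1}\big(2kn^{-3\varepsilon/16}\big)^r\sum_aO(D^2\ln n)^a.$$
In general, $a\le\min\{D,(r+2)^2\}\le3r\sqrt D$. If all $p_{ij}(1-p_{ij})\le n^{-\varepsilon}$, then Lemma 6.4 shows that no pair of cells is dense, and $\mu(S)\ge1$ forces $a\le4r/\varepsilon$. For either choice of $D$ the inner sum is at most $n^{\varepsilon r/16}$ when $\theta$ is small. The total is then $O(n^{-\varepsilon/8})$.

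It remains to treat $S=\{12\}$, which lies in a dense pair. With $i=\psi(1)$ and $j=\psi(2)$,
$$c_S=d_{ij}-d_{1^*j}+d_{j1^*}-d_{2^*1^*}.$$
Apply **S2** to two seeds of the same class $l$ with arcs into one free node. This gives $\sum_{l'}\rho_{l'}d_{ll'}^2\le n^{-\varepsilon/2}$, where $l$ lies in either cell of the pair and $l'$ ranges over the other. Hence $\mathrm Ec_S^2=O(n^{-\varepsilon/2})$, and (6.3) follows. □

## 7. Proofs of auxiliary lemmas

### 7.1. Proof of Lemma 5.2

Let $\mathcal G$ be the product of the general linear groups of the colours. It acts on the space of all $\tau$, which we equip with the Euclidean norm. We use two classical facts.

- The $Z_\Gamma$ are invariant, and they span the invariant polynomials that vanish at 0. This is the first fundamental theorem for the general linear group [12].
- If 0 is not in the closure of the orbit of $\tau$, then some invariant polynomial vanishes at 0 but not at $\tau$ [9]. The Euclidean and Zariski closures of an orbit coincide.

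The set $\mathcal S=\{\tau:\|\tau\|=1,\ \|g\tau\|\ge1\text{ for all }g\in\mathcal G\}$ is compact. By the two facts, the open sets $\{Z_\Gamma\ne0\}$ cover it. So there are $t_0$ and $c>0$ with $\max_{\#\Gamma\le t_0}|Z_\Gamma|^{1/\#\Gamma}\ge c$ on $\mathcal S$.

Given $\tau$, let $\tau'$ have minimum norm in the closure of its orbit. Then $Z_\Gamma(\tau')=Z_\Gamma(\tau)$ for all $\Gamma$. Moreover, $\tau'=0$ or $\tau'/\|\tau'\|\in\mathcal S$. As $Z_\Gamma$ is homogeneous of degree $\#\Gamma$, we get
$$c\|\tau'\|\le\max_{\#\Gamma\le t_0}|Z_\Gamma(\tau)|^{1/\#\Gamma}.$$
Finally, any $Z_\Gamma(\tau')$ is a sum of $O(1)^{\#\Gamma}$ products, each of modulus at most $\|\tau'\|^{\#\Gamma}$. □

### 7.2. Proof of Lemma 6.3

We may discard the sets $T$ that contain an element with $P_e=0$. We use induction on the largest size of a member of $\mathcal T$. If $\emptyset\in\mathcal T$, then $\omega\ge1$ and the claim is clear.

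Otherwise write $f=f'+f''$, where $f'$ collects the basis functions whose index $S$ contains a member of $\mathcal T$. For these, $\omega(S)\ge1$. Since $f^2\le2f'^2+2f''^2$, it suffices to show
$$\mathrm E[f''^2\mathbf 1_{\mathcal B}]\le\sum_S\omega(S)(\hat f''_S)^2.\tag{7.1}$$

Suppose that the set $G$ of present elements contains $T\in\mathcal T$. The derivative of $f''$ with respect to $T$ vanishes, that is, $\sum_{X\subset T}(-1)^{\#X}f''(G\setminus X)=0$. As $\sum_{\emptyset\ne X\subset T}(2D)^{-\#X}<1$, Cauchy–Schwarz gives
$$f''(G)^2\le\sum_{\emptyset\ne X\subset T}(2D)^{\#X}f''(G\setminus X)^2.$$
The probability of $G$ is at most $\prod_{e\in X}2P_e$ times that of $G\setminus X$. Furthermore, $G\setminus X$ contains a member of $\mathcal T_X=\{T\setminus X:X\subset T\in\mathcal T\}$. Let $\omega_X$ be the function $\omega$ of this family. By induction,
$$\mathrm E[f''^2\mathbf 1_{\mathcal B}]\le2\sum_S(\hat f''_S)^2\sum_{X\ne\emptyset}\omega_X(S)\prod_{e\in X}4DP_e.$$
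If $Y'$ occurs in $\omega_X(S)$, then the disjoint union $Y=X\cup Y'$ occurs in $\omega(S)$. The contributions to a given $Y$ add up to at most its term in $\omega(S)$ times
$$2\sum_{\emptyset\ne X\subset Y}\Big(\frac{4D}{10D^2}\Big)^{\#X}\le2(\exp(0.4)-1)<1.$$
This proves (7.1). □

### 7.3. Proof of Lemma 6.4

Let $C,C'$ be cells with heaviest classes $c,c'$ and $q>0$. We work at scale $\nu_0$ and put $N=\min\{N_C,N_{C'}\}$. Suppose first that the pair is sparse and that none of its entries exceeds $\ln n\cdot p_{cc'}$. Then $q/\ln n\le p_{cc'}\le kq\le\frac12$, and we are done.

In all other cases $Nq\ge n^{\varepsilon/2}$, and hence $q\ge1/n$. For a dense pair this follows from **R1**. A sparse pair has an entry $p_{ij}>\ln n\cdot p_{cc'}$. Then **R3** gives $n\pi_ip_{ij}\ge1$ and $n\pi_jp_{ij}\ge1$, and the claim follows from (1.2).

Let $p_0\le\frac12$ be the average density of the pair. A single arc from a seed to a free node is feasible. By **S2**,
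$$|p_{iC'}-p_0|\le\sqrt{q/N},\qquad|p_{jC}-p_0|\le\sqrt{q/N}\qquad(i\in C,\ j\in C').\tag{7.2}$$

Put $b_{ij}=p_{ij}-p_{iC'}-p_{jC}+p_0$ and $B=(\sqrt{\rho_i\rho_j}\,b_{ij})$. Let $\ell=\lceil8/\varepsilon\rceil$. Consider a directed path with $2\ell$ arcs from a seed of class $c$ to a seed of class $i\in C$, whose free nodes alternate between $C'$ and $C$. It is feasible, because $Nq\ge1$ and $(Nq)^{2\ell-1}q\ge1$. So its value $Z_i$ has modulus at most 1.

In $Z_c-\sum_i\rho_iZ_i$ the factor $d$ of the last arc becomes $b$. Since $b$ has mean zero in each argument, the same happens to every preceding arc in turn. Therefore
$$2\ge\frac{\big(\sqrt{N_CN_{C'}}/q\big)^\ell}{\rho_c\sqrt{N_C}}\big[(BB^{\mathsf T})^\ell\big]_{cc}\ge\frac1{\sqrt{N_C}}\Big(\frac{Nb_{cc'}^2}{k^2q}\Big)^\ell,$$
where we used that $BB^{\mathsf T}$ is positive semidefinite. Thus $|b_{cc'}|\le kn^{\varepsilon/16}\sqrt{q/N}$.

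Together with (7.2), this shows that $\hat q$ and $p_{cc'}$ are both within $n^{\varepsilon/8}\sqrt{q/N}$ of $p_0$. This error is $o(\hat q)$. For a sparse pair it is at most $n^{-\varepsilon/8}\hat q$, and for a dense pair it is at most $n^{-5\varepsilon/8}$ by **R1**. Hence $p_{cc'}(1-p_{cc'})\ge\hat q/3$, which settles the sparse case. In the dense case $\hat q/3>n^{-\varepsilon}$, so **R2** gives $p_{cc'}(1-p_{cc'})\ge1/\ln n$. □
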